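\documentclass[conference]{IEEEtran}
\usepackage{amsmath,amssymb}

\newtheorem{proposition}{Proposition}
\newtheorem{theorem}[proposition]{Theorem}
\newtheorem{corollary}[proposition]{Corollary}
\newtheorem{definition}[proposition]{Definition}

\newcommand{\mypara}[1]{\smallskip\noindent\emph{#1.}}
\newcommand{\LTLX}{$\textsf{LTL}_{\textsf{-X}}$}
\newcommand{\F}{\textsf{\textbf{F}}\,}
\newcommand{\G}{\textsf{\textbf{G}}\,}
\newcommand{\U}{\textsf{\textbf{U}}}
\newcommand{\Nat}{\mathbb{N}_0}
\newcommand{\p}{\mathbf{p}}
\newcommand{\Adm}{\mathbf{P}_{RC}}
\newcommand{\sv}{\mathit{sv}}
\newcommand{\SV}{\mathit{SV}}
\newcommand{\A}{\mathcal{A}}
\newcommand{\M}{\mathcal{M}}
\newcommand{\I}{\mathcal{I}}
\newcommand{\Inst}{\textsf{Inst}}
\newcommand{\Abs}{\textsf{C}}
\newcommand{\Inv}{\mathit{Inv}}
\newcommand{\src}{\mathit{src}}
\newcommand{\tgt}{\mathit{tgt}}
\newcommand{\act}{\mathit{act}}
\newcommand{\vin}[1]{#1^{\mathrm{in}}}
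\newcommand{\vout}[1]{#1^{\mathrm{out}}}
\newcommand{\occ}[1]{\langle #1\rangle}
\newcommand{\nonhalt}{\varphi_{\mathrm{nonhalt}}}

\title{Passing the Baton: A Short Undecidability Proof for Parameterized
Model Checking of Non-communicating Processes}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\pagestyle{plain}
\maketitle

\begin{abstract}
John, Konnov, Schmid, Veith, and Widder showed that parameterized model
checking is undecidable even for identical finite-state processes that do
not communicate. In their setting the number of processes is unbounded,
steps are interleaved, and an \LTLX{} specification may test whether some
process has a given status. We give a simpler proof of their theorem in its
full generality. The original reduction from two counter machines
synchronizes a control process with data processes by a handshake. Ours
needs neither a control process nor a handshake protocol: the processes
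take turns as in a relay race, under one state invariant that lists the
status values that may be occupied together. As in the original, the only
temporal operators used are $\F$and~$\G$. We also include a direct proof
that their interval abstraction is sound for uniformly ordered thresholds.
\end{abstract}

\section{Introduction}

\mypara{Parameterized Model Checking}
A distributed algorithm is written once and run by any number of processes.
To verify it, one has to check a temporal formula in each of infinitely
many systems. This problem is undecidable in general~\cite{AK86}, and
remains so for finite-state processes that pass a token around a
ring~\cite{S88,EN95}. In such results, the processes use their means of
communication to simulate a machine together.

\mypara{Fault-tolerant Distributed Algorithms}
John et al.~\cite{JKSVW12} model fault-tolerant distributed algorithms by
control flow automata (CFA). Typical requirements, such as ``if some
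process accepts, then eventually all do,'' place process quantifiers inside
temporal operators. Theorem~6 of~\cite{JKSVW12} shows that specifications
of this kind make the problem undecidable \emph{without any
communication}, whenever the resilience condition admits arbitrarily large
systems. This result motivates the incomplete abstraction method developed
in the same paper.

The difficulty in the proof is to change a counter by exactly one. The
processes cannot see each other, and a formula cannot tell one process in
a status from several. In~\cite[App.~A]{JKSVW12}, a control process runs
the program and performs a handshake with a data process for each counter
update. The handshake is enforced by a formula with four clauses, and
another formula constrains the control process. The argument examines the
possible deviations in each of seven consecutive states of one handshake,
after which the handshakes for all instructions have to be composed.

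\mypara{Contribution}
We prove the same theorem with a single mechanism. Each piece of the
machine's work is done by a process that becomes active, \emph{fires}, and
retires. The specification allows only certain sets of active status
values. Two observations then determine what happens between any two
firings:

\noindent\textbf{1. A process that fires is the only active one.} Any other
active process would be present both before and after the firing, and no
status is allowed next to both the old and the new status of the firing
process.

\noindent\textbf{2. Between two firings there is exactly one handover.} One
process becomes active and one retires. Some process must always be active,
so the two overlap, and at that moment the invariant checks the control
flow.

Each observation takes a few lines to prove and covers all instructions at
once. The reduction is given in Section~\ref{sec:undec} and uses no result
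from the literature. To deduce undecidability from it, we need only
Minsky's theorem on two counter machines. For completeness,
Section~\ref{sec:abs} treats the other central result of~\cite{JKSVW12},
soundness of the abstraction for uniformly ordered thresholds. There we
shorten the presentation but claim no new idea.

\mypara{Related work}
The closest work is the proof in~\cite{JKSVW12}. From it we keep the idea
of letting the specification do the synchronization, the reservoir of
unused processes, and the shape ``never halts or eventually cheats'' of the
formula. Its handshake also already exploits that a forbidden pair of
status values blocks two processes that share a status. Storing counters
in unary across processes goes back to~\cite{GS92,EN95}, and placing zero
tests in the formula to Esparza~\cite{E97}. What we add is the relay, which
replaces the control process, the handshake, and their case analysis.

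Related reductions have more means at their disposal. Bonnet, Kiefer, and
Lin~\cite{BKL14} steer basic parallel processes by forbidding combinations
of process types, but they can forbid two processes of the same type
directly. Undecidability of LTL over occupied states for population
protocols~\cite{EGLM16} uses pairwise interaction and a single instruction
agent; the variant in~\cite[Prop.~2.3]{WWGS24} creates this agent with the
next-time operator. Bertrand, Ghorpade, and Rubin~\cite{BGR26} treat
round-based algorithms with a controller, messages, and a logic that counts
processes. For systems with guards, rendezvous, or broadcast, we refer
to~\cite{EK03} and the survey~\cite{BJKKRVW15}.

\section{System Model}\label{sec:model}

We recall the model of~\cite{JKSVW12}. A \emph{resilience condition}~$RC$
defines a set $\Adm$ of admissible parameter vectors, and
$N\colon\Adm\to\Nat$ gives the number of processes. The pair $(RC,N)$ is
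\emph{natural} if $N$ takes infinitely many values.

\mypara{Processes}
A process has a status variable $\sv$ with a finite range~$\SV$. It may
also use finite sets $\Lambda$ of local and $\Gamma$ of shared variables
over~$\Nat$. Initially these are~$0$, and $\sv$ lies in a given set
$\SV_0\subseteq\SV$.

A \emph{CFA} $\A$ is a finite acyclic graph with distinguished nodes $q_I$
and $q_F$, whose edges carry guards. Guards refer to the parameters and to
the old, new (primed), and intermediate values of the variables. A
\emph{step} of a process is given by a valuation that satisfies all guards
on some path from $q_I$ to~$q_F$. A guard is a conjunction of \emph{status
guards}, which compare a status with a constant, and of \emph{numeric
guards}, which are linear constraints on numeric variables and parameters.
A CFA is \emph{non-communicating} if it has status guards only.

Every set of moves $Z\to Z'$ between status values is the step relation of
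a non-communicating CFA with $\Lambda=\Gamma=\emptyset$. For each move, take
a path of two edges from $q_I$ to $q_F$, labeled $\sv=Z$ and $\sv'=Z'$.

\mypara{System Instances}
For $\p\in\Adm$, the system $\Inst(\p,\A)$ consists of $N(\p)$ copies of
the process. In each transition one process takes a step, and all others
keep their status and local variables.

\mypara{Specifications}
Formulas of \LTLX{} are built with $\wedge$, $\vee$, $\F$, $\G$, and $\U$
from the \emph{status propositions} $[\exists i.\ \sv_i=Z]$ and
$[\forall i.\ \sv_i=Z]$ and their negations. We abbreviate
$[\exists i.\ \sv_i=Z]$ by $\occ{Z}$, and call $Z$ \emph{occupied} when it
holds. A \emph{justice constraint} is a proposition $[\exists i.\ \Phi(i)]$
or $[\forall i.\ \Phi(i)]$, where $\Phi$ is a linear inequality. For a set
$J$ of such constraints, a path is \emph{$J$-fair} if each of them holds
infinitely often. We write $\models_J\varphi$ if $\varphi$ holds on all
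infinite $J$-fair paths from initial states.

\begin{definition}[PMCP]
The parameterized model checking problem for CFAs asks whether
$\Inst(\p,\A)\models_J\varphi$ for all $\p\in\Adm$.
\end{definition}

\section{Undecidability of PMCP for CFA}\label{sec:undec}

A \emph{two counter machine} $\M$ has locations $0,\dots,m$ and counters
$B$ and~$C$. It starts at location $0$ with both counters zero, and halts
at location~$m$. At every other location it either increments a counter and
jumps, or it branches on whether a counter is zero and decrements it if it
is not. We view the program as a set of \emph{edges}
$e=(v,\mathit{op},w)$ between locations, where $\mathit{op}$ is
$\mathbf{inc}\,c$, $\mathbf{dec}\,c$, or $\mathbf{zero}\,c$ for some
$c\in\{B,C\}$. An edge with $\mathbf{dec}\,c$ can be taken only if $c>0$,
and an edge with $\mathbf{zero}\,c$ only if $c=0$. It is undecidable
whether a given machine halts~\cite[Ch.~14]{M67}.

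\begin{theorem}[{\cite[Thm.~6]{JKSVW12}}]\label{thm:main}
Let $(RC,N)$ be natural. From a two counter machine $\M$ one can compute in
polynomial time a non-communicating CFA $\A(\M)$ and an \LTLX{} formula
$\nonhalt(\M)$ such that $\M$ does not halt if and only if
\[
\forall\p\in\Adm.\ \Inst(\p,\A(\M))\models_\emptyset\nonhalt(\M).
\]
The formula uses only $\F$, $\G$, and propositions $\occ{Z}$.
\end{theorem}

\begin{corollary}
For every natural $(RC,N)$, PMCP is undecidable for non-communicating CFAs,
even without justice constraints.
\end{corollary}

\subsection{The Construction}

A \emph{node} is a location or an edge of~$\M$. For each edge
$e=(v,\mathit{op},w)$ we put $v\rhd e$ and $e\rhd w$. Locations and edges
alternate, so $x\rhd x$ never holds.

\mypara{The CFA}
The status values are $B$, $C$, $D$, and two values $\vin{x}$, $\vout{x}$
for each node~$x$. The number of processes in $B$ or $C$ represents that
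counter, and $D$ is the reservoir. Each node has a source and a target:
\[
(\src(x),\tgt(x))=
\begin{cases}
(D,c) & \text{if $x$ is an edge with $\mathbf{inc}\,c$,}\\
(c,D) & \text{if $x$ is an edge with $\mathbf{dec}\,c$,}\\
(D,D) & \text{otherwise.}
\end{cases}
\]
The CFA $\A(\M)$ has the following three moves for each node~$x$:
\[
\src(x)\xrightarrow{\ \text{entry}\ }\vin{x}
\xrightarrow{\ \text{firing}\ }\vout{x}
\xrightarrow{\ \text{exit}\ }\tgt(x).
\]
It also has an \emph{idle} move $Z\to Z$ for each status~$Z$. We set
$\SV_0=\{D,\vin{0}\}$.

\mypara{The Formula}
A process is \emph{active} if its status is not $B$, $C$, or~$D$. In a
global state, let $\act$ be the set of status values of the active
processes. The invariant $\Inv$ is the conjunction of two conditions:
\begin{itemize}
\item[(I1)] $\act$ has the form $\{\vin{x}\}$, or $\{\vout{x}\}$, or
$\{\vout{x},\vin{y}\}$ with $x\rhd y$.
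\item[(I2)] $\neg\occ{\vout{e}}\vee\neg\occ{c}$ for each edge $e$ with
$\mathbf{zero}\,c$.
\end{itemize}
Condition (I1) lists $O(m)$ sets, each described by a conjunction of $O(m)$
literals $\occ{Z}$ or $\neg\occ{Z}$. So $\Inv$ is a propositional formula
with $O(m^2)$ literals. With negations pushed to the atoms, we define
\[
\nonhalt(\M)\;=\;\G\neg\occ{\vout{m}}\;\vee\;\F\neg\Inv .
\]

\subsection{The Relay}

Call a finite path \emph{good} if it starts in an initial state, has no
idle moves, and satisfies $\Inv$ in every state.

\begin{proposition}\label{prop:alone}
When a process fires on a good path, no other process is active.
\end{proposition}

\begin{IEEEproof}
Suppose a process fires $x$ while another one is active with status~$Z$.
Then $\act$ contains $\{Z,\vin{x}\}$ before the step and $\{Z,\vout{x}\}$
after it. By (I1), $\act$ never contains two different in-values or two
different out-values. Hence $Z$ is $\vin{x}$ or $\vout{x}$. In either case,
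one of the two states has $\act=\{\vout{x},\vin{x}\}$. This requires
$x\rhd x$, which is impossible.
\end{IEEEproof}

\begin{proposition}\label{prop:relay}
Let $x$ and then $y$ be the nodes of two consecutive firings on a good
path. Then $x\rhd y$, and there are exactly two steps between the firings:
the entry $\src(y)\to\vin{y}$, followed by the exit $\vout{x}\to\tgt(x)$.
\end{proposition}

\begin{IEEEproof}
By Proposition~\ref{prop:alone}, the segment between the firings begins
with a single active process, in $\vout{x}$, and ends with a single active
process, in $\vin{y}$. The segment contains no firing, so no process leaves
an in-value and none arrives at an out-value. It therefore consists of one
entry, into $\vin{y}$, and one exit, from $\vout{x}$. If the exit came
first, $\act$ would become empty, contrary to~(I1). So the entry comes
first. It gives $\act=\{\vout{x},\vin{y}\}$, and (I1) yields $x\rhd y$.
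\end{IEEEproof}

\smallskip
Thus, if the nodes $v\rhd e\rhd w$ of an edge $e=(v,\mathit{op},w)$ fire in
succession, the firing of $v$ is followed by exactly these six steps, which
we call the \emph{block} of~$e$:
\begin{center}
\begin{tabular}{cll}
step & move & $\act$ after the move\\ \hline
1 & $\src(e)\to\vin{e}$    & $\{\vout{v},\vin{e}\}$\rule{0pt}{2.4ex}\\
2 & $\vout{v}\to D$        & $\{\vin{e}\}$\\
3 & $\vin{e}\to\vout{e}$   & $\{\vout{e}\}$\\
4 & $D\to\vin{w}$          & $\{\vout{e},\vin{w}\}$\\
5 & $\vout{e}\to\tgt(e)$   & $\{\vin{w}\}$\\
6 & $\vin{w}\to\vout{w}$   & $\{\vout{w}\}$
\end{tabular}
\end{center}
Only steps 1 and 5 can involve $B$ or~$C$. So the block adds one process to
$c$ for $\mathbf{inc}\,c$, removes one from $c$ for $\mathbf{dec}\,c$, and
otherwise leaves both counters untouched.

\subsection{Proof of Theorem~\ref{thm:main}}

The construction clearly takes polynomial time. An instance violates
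$\nonhalt(\M)$ if and only if it has a good path that ends with a firing
of~$m$. Indeed, given a violating path, cut it where $\vout{m}$ first
becomes occupied and delete the idle moves. Conversely, extend the good
path by idling forever. It remains to show that some instance has such a
good path if and only if $\M$ halts.

\mypara{From a good path to a halting run}
No exit precedes the first firing, so $B$ and $C$ are still empty when it
happens. By~(I1), some process starts in $\vin{0}$, and it stays there
until it fires. By Proposition~\ref{prop:alone}, it is the first process to
fire. By Proposition~\ref{prop:relay}, the fired nodes form a sequence
\[
0=v_0\rhd e_1\rhd v_1\rhd\dots\rhd e_k\rhd v_k=m,
\]
and after the first firing the path consists of the blocks of
$e_1,\dots,e_k$. Each block updates the counters as its edge prescribes.
For $\mathbf{dec}\,c$, step~1 shows that $c$ was positive. For
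$\mathbf{zero}\,c$, the counter $c$ is constant during the block and is
empty after step~3 by~(I2). Hence $e_1,\dots,e_k$ is a run of $\M$ that
reaches~$m$.

\mypara{From a halting run to a good path}
Let $e_1,\dots,e_k$ be the edges of the halting run. As $(RC,N)$ is
natural, there is a $\p\in\Adm$ with $N(\p)\ge 2k+1$. Start with one
process in $\vin{0}$ and all others in~$D$. Fire node~$0$, and then perform
the blocks of $e_1,\dots,e_k$. Each block takes at most two processes from
$D$, so the reservoir suffices. By induction, each block starts with the
counter values that $\M$ has before the corresponding edge. So every
decrement finds a process to move, and every zero test satisfies~(I2). The
table shows that (I1) holds throughout. The path is therefore good, and it
ends with a firing of~$m$. \hfill\IEEEQED

\section{Abstraction Scheme}\label{sec:abs}

In view of Theorem~\ref{thm:main}, John et al.\ verify a finite
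over-approximation of all instances, which builds on the counter
abstraction of~\cite{PXZ02}. We recall it for an arbitrary CFA~$\A$.

\mypara{Intervals}
The \emph{thresholds} are $\vartheta_0=0$, $\vartheta_1=1$, and the
parameter expressions $\vartheta_2,\dots,\vartheta_\mu$ against which $\A$
tests its variables. As in~\cite{JKSVW12}, they are assumed to be
\emph{uniformly ordered}, that is,
$\vartheta_0(\p)<\dots<\vartheta_\mu(\p)$ for all $\p\in\Adm$. Let
$\I=\{I_0,\dots,I_\mu\}$, and let $\alpha_\p(a)=I_j$ for the largest $j$
with $\vartheta_j(\p)\le a$. Then:
\begin{itemize}
\item[(A1)] $\alpha_\p(a)=I_0$ if and only if $a=0$.
\end{itemize}
For each linear constraint $\Phi$, fix an \emph{existential abstraction}
$\hat\Phi$. This is any parameter-free formula over $\I$ with the following
property:
\begin{itemize}
\item[(A2)] If values $\mathbf d$ satisfy $\Phi$ under some $\p\in\Adm$,
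then $\alpha_\p(\mathbf d)$ satisfies $\hat\Phi$.
\end{itemize}
For a condition $\Phi$ on the status, let $\hat\Phi=\Phi$. Abstracting each
conjunct of each guard of $\A$ gives a CFA~$\hat\A$. Its local states form
the finite set $L=\SV\times\I^\Lambda$.

\mypara{Counters}
The finite structure $\Abs(\A)$ has states $(\kappa,g)$, where
$\kappa\colon L\to\I$ and $g\in\I^\Gamma$.
\begin{itemize}
\item A state is initial if all entries of $g$ are $I_0$ and
$\kappa=\alpha_\p\circ K$, for some $\p\in\Adm$ and some $K\colon L\to\Nat$
that sums to $N(\p)$ and vanishes outside $\SV_0\times\{I_0\}^\Lambda$.
\item Each step $(\ell,g)\to(\ell',g')$ of $\hat\A$ with
$\kappa(\ell)\ne I_0$ yields transitions $(\kappa,g)\to(\kappa',g')$. If
$\ell=\ell'$, then $\kappa'=\kappa$. Otherwise $\kappa$ changes at $\ell$
and at $\ell'$ according to the abstractions of $x'=x-1$ and $x'=x+1$,
respectively, and nowhere else.
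\item $[\exists i.\ \Phi(i)]$ holds if $(\ell,g)$ satisfies $\hat\Phi$ for
some $\ell$ with $\kappa(\ell)\ne I_0$. Likewise, $[\forall i.\ \Phi(i)]$
holds if this is true for all such~$\ell$.
\end{itemize}

\begin{theorem}[{\cite[Sec.~IV]{JKSVW12}}]\label{thm:sound}
Let the thresholds of $\A$ be uniformly ordered, let $\varphi$ be an
\LTLX{} formula over status propositions, and let $J$ be a set of justice
constraints. If $\Abs(\A)\models_J\varphi$, then
$\Inst(\p,\A)\models_J\varphi$ for all $\p\in\Adm$.
\end{theorem}

The original proof establishes simulation and preservation of justice
separately for the data and the counter abstraction. In the appendix we
compose the two maps first, so that a single check suffices.

\section{Conclusions}

We reproved the undecidability theorem of John et al.\ without a control
process or a handshake. The proof rests on the fact that only one process
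moves at a time. Because of this, an invariant that sees only which status
values are occupied can certify that a process is alone, and can make it
hand over to exactly one successor.

\appendices
\section{Proof of Theorem~\ref{thm:sound}}

Fix $\p\in\Adm$, and extend $\alpha_\p$ to tuples by applying it to all
numeric entries. For a state $\sigma$ of $\Inst(\p,\A)$, let
$K_\sigma(\ell)$ count the processes whose local state is mapped to~$\ell$.
Put $h(\sigma)=(\kappa,g)$, where $\kappa=\alpha_\p\circ K_\sigma$ and $g$
is the image of the shared variables. Then $h$ maps initial states to
initial states.

By (A1), $\kappa(\ell)\ne I_0$ holds exactly if the local state of some
process is mapped to~$\ell$. So $\sigma$ and $h(\sigma)$ satisfy the same
status propositions. By (A2), every justice constraint that holds in
$\sigma$ also holds in $h(\sigma)$.

Now let one process take a step from $\sigma$ to $\sigma'$, witnessed by a
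valuation and a path of~$\A$. By (A2), the image of this valuation
satisfies the same path of~$\hat\A$. It thus gives a step
$(\ell,g)\to(\ell',g')$ of $\hat\A$, and $\kappa(\ell)\ne I_0$ by~(A1). If
$\ell=\ell'$, then $K_{\sigma'}=K_\sigma$. Otherwise $K_{\sigma'}$ is
$K_\sigma$ decreased by one at $\ell$ and increased by one at $\ell'$, and
(A2) applies to these two updates. In both cases $h(\sigma)\to h(\sigma')$
is a transition of $\Abs(\A)$.

Hence $h$ maps each $J$-fair path from an initial state to such a path of
$\Abs(\A)$, with the same status propositions at every position. The image
satisfies $\varphi$, and so does the original path. \hfill\IEEEQED

\end{document}
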